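\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cen}{ed_{cen}}
\newcommand{\cube}{\{-1,1\}^m}
\DeclareMathOperator{\sign}{sign}

\title{Center Distance Set-Queries\\ by Intersecting Hamming Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The center euclidean distance of a point $x$ from a set $Q$ is the largest distance between $x$ and a point of $Q$. Kaplan and Tenenbaum gave an approximate near neighbor structure for this distance through a chain of geometric reductions. It handles queries of two points that are not too far apart, and approximation factors $c>\frac{3}{2\sqrt2}$.

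We prove their result from one Gaussian identity and Hoeffding's inequality. The data points are stored in a single table under binary codes of length about $\log_2 n$, and a query scans the buckets in the intersection of one Hamming ball per query point.

The same proof covers every $c>1$ and set-queries of any size and diameter. The space is linear, and for sets of fixed size the query time is $O((d+\log n)\,n^{1-\lambda})$, where $\lambda>0$ depends only on $c$. We also give a short separate proof of their result on ellipsoid queries.
\end{abstract}

\section{Introduction}
This paper is about searching a high-dimensional database for a point that is close to every member of a query set. Such queries come up in group recommendation, where users and movies are points in a common feature space, and we look for a movie that nobody in the group dislikes.

For a single query point the standard tool is Locality Sensitive Hashing (LSH), due to Indyk and Motwani~\cite{IM,HIM}. Kaplan and Tenenbaum~\cite{KT} extended it to \emph{set-query LSH} (SLSH). Their main result~\cite[Theorem~6]{KT} concerns the \emph{center euclidean distance}
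\[\cen(Q,x)=\max_{q\in Q}\norm{q-x}.\]
It provides a structure which, with constant probability, finds a data point within center distance $cr$ of $Q=\{q_1,q_2\}$ whenever there is one within center distance $r$. It assumes that $c>\frac{3}{2\sqrt2}$, that the points lie in the unit ball, and that $\frac12\norm{q_1-q_2}<(1-\phi)r$ for a parameter $\phi>0$ fixed in advance.

Their proof approximates the intersection of two balls by an ellipsoid, and quantizes the shape of this ellipsoid. It then reduces euclidean ellipsoids to angular ellipsoids, angular ellipsoids to a weighted product of angular similarities, and the weighted product to an unweighted one.

\subsection*{Our contribution}
We obtain the same guarantee from a different structure, whose analysis uses none of these steps.

\paragraph{Center euclidean distance.}
We cannot afford to list the near neighbors of each query point and intersect the lists, since half of the database may be near $q_1$ and far from $q_2$. But we can afford to intersect the lists of \emph{buckets} that the query points would probe, before looking at any data point. A point that is near all of $Q$ survives this intersection by a union bound. A point that is far from some $q\in Q$ is, with high probability, removed by $q$ alone.

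Section~\ref{sec:center} contains the entire proof (Theorem~\ref{thm:main}). It needs no assumption on $c>1$, on the positions of the points, or on $|Q|$, so it also answers the question in~\cite[Section~7]{KT} about sets of more than two points. The exponent of the query time is explicit and does not depend on $r$ or on the dimension $d$.\footnote{No time bound is stated in~\cite[Theorem~6]{KT}. The ellipsoid weights there sum to at least $d$, so the hash family at the end of the reductions has $p_1\le 4^{-d}$~\cite[Appendices~C.2 and~A.3]{KT}. The generic LSH bounds contain the factor $1/p_1$.}

\paragraph{Hash families.}
Section~\ref{sec:families} has two supplements, neither of which is needed for Theorem~\ref{thm:main}. The first is an SLSH \emph{family} for the center euclidean distance. The second is a direct solution of the euclidean ellipsoid problem, which is an intermediate step in~\cite{KT} and is of interest by itself.

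\subsection*{Other related work}
The construction closest to ours is that of Avarikioti, Emiris, Psarros and Samaras~\cite{AEPS}. They map the data to a Hamming cube of dimension $\log n$, and answer a single-point query by probing a Hamming ball. For $|Q|=1$ our structure is theirs, up to the choice of the bits and the radius. Kalavas and Psarros~\cite{KP} use this scheme, with exponential tail bounds on both sides of the radius, for near and far neighbors of a single point. Random binary codes for near neighbor search go back to Kushilevitz, Ostrovsky and Rabani~\cite{KOR}. What we add is the observation that intersecting the probed balls solves the set-query problem. Our bits are the random Fourier features of Rahimi and Recht~\cite{RR}, rounded as in Raginsky and Lazebnik~\cite{RL}, except that queries and data points get independent thresholds.

In the database literature, center distance queries are studied as aggregate nearest neighbor queries~\cite{PTMH} and as group enclosing queries~\cite{LYK}. Li, Yao and Kumar~\cite{LYK} show that the nearest neighbor of the center of the smallest ball enclosing $Q$ is a $\sqrt2$-approximation. This reduction does not reach the factors below $\sqrt2$ that are covered in~\cite{KT}.

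\section{Preliminaries}
Throughout, $r>0$ and $c>1$ are given, and the database has $n\ge2$ points of $\reals^d$. With respect to a distance function and a query, we call a point \emph{near} if its distance is at most $r$, and \emph{far} if its distance is at least $cr$.

As in~\cite{KT}, an \emph{$(r,cr)$-SLSH structure} is a randomized data structure with the following property. For each set-query that has a near data point, it returns with constant probability a data point of distance at most $cr$. Operations on real numbers take unit time, and $\sign(0)=1$.

\paragraph{Hoeffding's inequality~\cite{H}.}
If $X$ counts the successes in $m$ independent trials of success probability $p$, and $\delta>0$, then each of the events $X\ge(p+\delta)m$ and $X\le(p-\delta)m$ has probability at most $e^{-2\delta^2m}$.

\section{Center euclidean distance for set-queries of any size}\label{sec:center}
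In this section we define a random bit that is sensitive to euclidean distance, concatenate such bits into codes, and use the codes as bucket addresses.

\paragraph{A single bit.}
Draw independently a Gaussian vector $a\sim N(0,\frac{2}{r^2}I_d)$, a uniform angle $\theta\in[0,2\pi)$, and uniform thresholds $u,v\in[-1,1]$. We hash a query point $q$ and a data point $x$ to
\[f(q)=\sign\left(\cos(a^Tq+\theta)-u\right),\qquad g(x)=\sign\left(\cos(a^Tx+\theta)-v\right).\]

\begin{lemma}\label{lem:bit}
For all $q,x\in\reals^d$ we have $\Pr[f(q)=g(x)]=\frac12+\frac14e^{-\norm{q-x}^2/r^2}$.
\end{lemma}
\begin{proof}
For $t\in[-1,1]$ we have $\E[\sign(t-u)]=t$. Averaging over $u$ and $v$, then over $\theta$, and then over $a$, gives
\[\E[f(q)g(x)]=\E\left[\cos(a^Tq+\theta)\cos(a^Tx+\theta)\right]=\tfrac12\,\E\left[\cos\left(a^T(q-x)\right)\right]=\tfrac12e^{-\norm{q-x}^2/r^2},\]
where the second equality uses $2\cos\alpha\cos\beta=\cos(\alpha-\beta)+\cos(\alpha+\beta)$, and the third uses $\E[\cos Z]=e^{-\sigma^2/2}$ for $Z\sim N(0,\sigma^2)$. Finally, $\Pr[f(q)=g(x)]=\frac12+\frac12\E[f(q)g(x)]$.
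\end{proof}

Let $p_1=\frac12+\frac14e^{-1}$ and $p_2=\frac12+\frac14e^{-c^2}$ be the collision probabilities at distances $r$ and $cr$, and set
\[\tau=\frac{p_1+p_2}{2},\qquad\delta=\frac{p_1-p_2}{2},\qquad\lambda=2\delta^2=\frac{\big(e^{-1}-e^{-c^2}\big)^2}{32}.\]

\paragraph{Codes and Hamming balls.}
Given $m$ independent copies $(f_j,g_j)$ of $(f,g)$, define the codes $F(q)=(f_j(q))_{j=1}^m$ and $G(x)=(g_j(x))_{j=1}^m$. Let $A(q)$ be the Hamming ball of all strings in $\cube$ that agree with $F(q)$ in at least $\tau m$ positions. For a set-query $Q$, let
\[A(Q)=\bigcap_{q\in Q}A(q).\]

\begin{lemma}\label{lem:balls}
Let $Q\subset\reals^d$ be a set of $k$ points, and let $x\in\reals^d$.
\begin{enumerate}
\item If $\cen(Q,x)\le r$, then $\Pr[G(x)\notin A(Q)]\le ke^{-\lambda m}$.
\item If $\cen(Q,x)\ge cr$, then $\Pr[G(x)\in A(Q)]\le e^{-\lambda m}$.
\item Every ball $A(q)$ contains at most $2^me^{-\lambda m}$ strings.
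\end{enumerate}
\end{lemma}
\begin{proof}
In each case we apply Hoeffding's inequality to the number of positions in which a string agrees with $F(q)$.
\begin{enumerate}
\item For every $q\in Q$, each position of $G(x)$ agrees with probability at least $p_1=\tau+\delta$. So $\Pr[G(x)\notin A(q)]\le e^{-\lambda m}$, and we take a union bound over $Q$.
\item Some $q\in Q$ has $\norm{q-x}\ge cr$. For this $q$, each position of $G(x)$ agrees with probability at most $p_2=\tau-\delta$. So $\Pr[G(x)\in A(q)]\le e^{-\lambda m}$, and $A(Q)\subseteq A(q)$.
\item Fix $F(q)$. Each position of a uniformly random string agrees with probability $\frac12\le\tau-\delta$. So this string is in $A(q)$ with probability at most $e^{-\lambda m}$.\qedhere
\end{enumerate}
\end{proof}

\paragraph{Preprocessing phase.}
Take $m=\lceil\log_2n\rceil$ and draw $F$ and $G$. Allocate one bucket for each string in $\cube$, and put each data point $x$ in the bucket $G(x)$.

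\paragraph{Query phase.}
Let $Q=\{q_1,\ldots,q_k\}$. If $k>n^\lambda/4$, scan the whole database.\footnote{For fixed $k$ and $c$, this happens only when $n$ is bounded by a constant.} Otherwise, go over the strings of $A(q_1)$, and scan the bucket of each string that belongs to $A(Q)$. In both cases, stop at the first scanned point $x$ with $\cen(Q,x)\le cr$ and return it.

\begin{theorem}\label{thm:main}
For every $r>0$ and $c>1$, this is an $(r,cr)$-SLSH structure for the center euclidean distance in $\reals^d$, with success probability at least $\frac34$ for every set-query of every size $k$. It takes $O(dn)$ space and $O(dn\log n)$ preprocessing time. The expected query time is
\[O\left(k^2(d+\log n)\,n^{1-\lambda}\right),\]
and the factor $k^2$ improves to $k$ when $k\le n^\lambda/4$. The hidden constants are absolute.
\end{theorem}
\begin{proof}
Our choice of $m$ gives $2^m<2n$ and $e^{-\lambda m}\le n^{-\lambda}$. A code is computed in $O(dm)$ time, so the space and preprocessing bounds follow. If $k>n^\lambda/4$, the full scan always succeeds, and it takes $O(kdn)=O(k^2dn^{1-\lambda})$ time. Assume from now on that $k\le n^\lambda/4$.

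Suppose that $x$ is a near data point. By Lemma~\ref{lem:balls}(1), $G(x)\in A(Q)$ with probability at least $1-kn^{-\lambda}\ge\frac34$. In this event the query returns either $x$ or an earlier point of center distance at most $cr$.

For the query time, computing $F(q_1),\ldots,F(q_k)$ takes $O(kdm)$ time, which is $O(kdn^{1-\lambda})$ since $\lambda<\frac12$. By Lemma~\ref{lem:balls}(3), $A(q_1)$ has at most $2n^{1-\lambda}$ strings. We list them by flipping at most $(1-\tau)m$ positions of $F(q_1)$ in all possible ways, and spend $O(km)$ time to generate each one and test whether it is in $A(Q)$. Every scanned point, except possibly the last, is far and has its code in $A(Q)$. By Lemma~\ref{lem:balls}(2), we therefore scan at most $1+n^{1-\lambda}$ points in expectation, in $O(kd)$ time each.
\end{proof}

The case $k=2$ gives the guarantee of~\cite[Theorem~6]{KT}. For a worst-case time bound, abort the query after four times the bound on its expected time. By Markov's inequality, the success probability is still at least $\frac12$.

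\section{Hash families}\label{sec:families}
An \emph{$(r,cr,P_1,P_2)$-ALSH family} (asymmetric LSH~\cite{SL}), where $P_1>P_2$, is a distribution over pairs of hash functions, one for queries and one for data points. A query must collide with each near point with probability at least $P_1$, and with each far point with probability at most $P_2$. When the queries are sets, it is called an \emph{SLSH family}~\cite{KT}. By the standard construction~\cite{HIM,SL}, a family with $0<P_2<P_1<1$ gives an $(r,cr)$ near neighbor structure with $O(n^\rho/P_1)$ hash tables, where $\rho=\frac{\log P_1}{\log P_2}<1$. A query makes $O(n^\rho/P_1)$ distance computations, and $\lceil\log_{1/P_2}n\rceil$ hash evaluations per table.

To pass from a set of probed buckets to a single hash value, we let the query guess the bucket. This is a simple form of the known conversion of locality sensitive filters to hash families (see~\cite{C,ACPS}).

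\begin{lemma}\label{lem:guess}
Suppose that a random experiment assigns a code $G(x)\in\cube$ to each point $x$, and a set $A(q)\subseteq\cube$ to each query $q$. If $\Pr[G(x)\in A(q)]$ is at least $\frac34$ for near $x$ and at most $\frac14$ for far $x$, then there is an $(r,cr,\frac34 2^{-m},\frac14 2^{-m})$-ALSH family.
\end{lemma}
\begin{proof}
Draw an independent uniform $z\in\cube$. Hash $x$ to $G(x)$. Hash $q$ to $z$ if $z\in A(q)$, and to a new symbol $\bot$ otherwise. They collide exactly when $G(x)\in A(q)$ and $z=G(x)$, which has probability $2^{-m}\Pr[G(x)\in A(q)]$.
\end{proof}

\subsection*{Center euclidean distance SLSH}
\begin{theorem}
The center euclidean distance has an $(r,cr,\frac34 2^{-m},\frac14 2^{-m})$-SLSH family for set-queries of size at most $k$, where $m=\lceil\ln(4k)/\lambda\rceil$.
\end{theorem}
\begin{proof}
Since $ke^{-\lambda m}\le\frac14$, parts 1 and 2 of Lemma~\ref{lem:balls} give the hypothesis of Lemma~\ref{lem:guess}.
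\end{proof}

\subsection*{Euclidean ellipsoid ALSH}
In this problem~\cite[Section~5]{KT}, the data points lie in the unit ball, and we are given weights $w_1,\ldots,w_d\ge0$ with sum $W>0$. A query $q=(p,\{e_i\}_{i=1}^d)$ consists of a center and orthonormal axes. Its \emph{ellipsoid distance} from $x$ is $\norm{x-p}_q^2$, where $\norm{\cdot}_q$ is the seminorm
\[\norm{y}_q=\Big(\sum_{i=1}^dw_i\,(e_i^Ty)^2\Big)^{1/2}.\]

The idea is to estimate $x$ from its code. We use the lifting of Bachrach et al.~\cite{B} followed by random hyperplanes~\cite{Ch}, two tools that appear in~\cite{KT} as well. We decode with the linear estimator familiar from one-bit compressed sensing~\cite{PV}.

Let $\Delta=\frac12(\sqrt{cr}-\sqrt r)$ and $m=\lceil2\pi W/\Delta^2\rceil$. Draw independent standard Gaussians $a_j\in\reals^d$ and $b_j\in\reals$ for $j=1,\ldots,m$, and define
\[G(x)_j=\sign\Big(a_j^Tx+b_j\sqrt{1-\norm{x}^2}\Big),\qquad y(z)=\frac{\sqrt{\pi/2}}{m}\sum_{j=1}^mz_ja_j,\]
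\[A(q)=\left\{z\in\cube\;\middle|\;\norm{y(z)-p}_q\le\sqrt r+\Delta\right\}.\]
Computing $G(x)$ and testing whether $z\in A(q)$ take $O(md+d^2)$ time.

\begin{theorem}
For every $r>0$ and $c>1$, the euclidean ellipsoid distance has an $(r,cr,\frac34 2^{-m},\frac14 2^{-m})$-ALSH family, where $m$ depends only on $c$ and $W/r$.
\end{theorem}
\begin{proof}
Fix $q$ and $x$. The variable $\xi_j=a_j^Tx+b_j\sqrt{1-\norm{x}^2}$ is a standard Gaussian. The centered vector $a_j-\xi_jx$ is jointly Gaussian with $\xi_j$ and uncorrelated with it, so the two are independent. Hence
\[\E[\sign(\xi_j)\,a_j]=\E|\xi_j|\cdot x=\sqrt{2/\pi}\cdot x,\]
and $\hat x=y(G(x))$ has mean $x$. Each $e_i^T\hat x$ is an average of $m$ independent variables of second moment $\pi/2$, so
\[\E\norm{\hat x-x}_q^2=\sum_{i=1}^dw_i\operatorname{Var}(e_i^T\hat x)\le\frac{\pi W}{2m}\le\frac{\Delta^2}{4}.\]
By Markov's inequality, $\norm{\hat x-x}_q<\Delta$ with probability at least $\frac34$. In this event the triangle inequality gives $G(x)\in A(q)$ if $\norm{x-p}_q\le\sqrt r$, and $G(x)\notin A(q)$ if $\norm{x-p}_q\ge\sqrt{cr}=\sqrt r+2\Delta$. Now apply Lemma~\ref{lem:guess}.
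\end{proof}

\section{Conclusions and directions for future work}
A single table of short binary codes answers center euclidean distance queries, for any $c>1$ and without knowing the size of the set-query in advance. We chose the bits and the radius to keep the proof short, and the resulting $\lambda$ is small: it is $\Theta((c-1)^2)$ as $c\to1$, and it is always below $1/200$. It would be interesting to determine the best tradeoff between space and query time for center distance queries, and how it depends on $k$.

\begin{thebibliography}{99}
\small
\bibitem{ACPS} M. Aum\"uller, T. Christiani, R. Pagh, and F. Silvestri. Distance-sensitive hashing. In \emph{PODS}, 2018. arXiv:1703.07867.
\bibitem{AEPS} G. Avarikioti, I. Z. Emiris, I. Psarros, and G. Samaras. Practical linear-space approximate near neighbors in high dimension. arXiv:1612.07405, 2016.
\bibitem{B} Y. Bachrach, Y. Finkelstein, R. Gilad-Bachrach, L. Katzir, N. Koenigstein, N. Nice, and U. Paquet. Speeding up the Xbox recommender system using a euclidean transformation for inner-product spaces. In \emph{RecSys}, 2014.
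\bibitem{Ch} M. Charikar. Similarity estimation techniques from rounding algorithms. In \emph{STOC}, 2002.
\bibitem{C} T. Christiani. A framework for similarity search with space-time tradeoffs using locality-sensitive filtering. In \emph{SODA}, 2017.
\bibitem{HIM} S. Har-Peled, P. Indyk, and R. Motwani. Approximate nearest neighbor: Towards removing the curse of dimensionality. \emph{Theory of Computing}, 8:321--350, 2012.
\bibitem{H} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.
\bibitem{IM} P. Indyk and R. Motwani. Approximate nearest neighbors: Towards removing the curse of dimensionality. In \emph{STOC}, 1998.
\bibitem{KP} A. Kalavas and I. Psarros. Space-efficient approximate spherical range counting in high dimensions. arXiv:2603.12106, 2026.
\bibitem{KT} H. Kaplan and J. Tenenbaum. Locality sensitive hashing for set-queries, motivated by group recommendations. In \emph{SWAT}, 2020. Full version: arXiv:2004.07286.
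\bibitem{KOR} E. Kushilevitz, R. Ostrovsky, and Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. \emph{SIAM Journal on Computing}, 30(2):457--474, 2000.
\bibitem{LYK} F. Li, B. Yao, and P. Kumar. Group enclosing queries. \emph{IEEE Transactions on Knowledge and Data Engineering}, 23(10), 2011.
\bibitem{PTMH} D. Papadias, Y. Tao, K. Mouratidis, and C. K. Hui. Aggregate nearest neighbor queries in spatial databases. \emph{ACM Transactions on Database Systems}, 30(2), 2005.
\bibitem{PV} Y. Plan and R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach. \emph{IEEE Transactions on Information Theory}, 59(1), 2013.
\bibitem{RL} M. Raginsky and S. Lazebnik. Locality-sensitive binary codes from shift-invariant kernels. In \emph{NIPS}, 2009.
\bibitem{RR} A. Rahimi and B. Recht. Random features for large-scale kernel machines. In \emph{NIPS}, 2007.
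\bibitem{SL} A. Shrivastava and P. Li. Asymmetric LSH (ALSH) for sublinear time maximum inner product search (MIPS). In \emph{NIPS}, 2014.
\end{thebibliography}

\end{document}
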